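# A Short Proof of the Representation Theorem for RDF$^i$

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Nikolaou and Koubarakis showed that RDF$^i$ databases form a representation system for CONSTRUCT queries with blank-free templates, both for AND-UNION-FILTER patterns and for well-designed patterns. We give a self-contained proof by two short inductions. As in the original proof, constraints are weakly closed under negation and their constants are identified with the values they denote.

## 1. INTRODUCTION

A database with unknown values stands for many complete databases. Since [4], a basic test for a model of such data has been whether the answer to a query can be stored in the same model without changing what later queries can conclude with certainty. A model and a query language that pass this test form a *representation system*.

[6] takes this question to RDF under the open world assumption. It defines RDF$^i$, in which the object of a triple may be an unknown value subject to constraints. Its main result, Theorem 6.14, gives two fragments of SPARQL that pass the test. The proof develops an algebra of conditional mappings and checks that each operator commutes with the substitution of values. It then passes through coinitial families of graphs, and it imports from [1] the weak monotonicity of well-designed patterns.

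### 1.1 Contributions

We prove the theorem for both fragments, under the same assumptions (Section 2), without the algebra, coinitiality, or any imported result.

First, we fix a candidate answer and ask under which condition it is correct. Patterns have no projection, so this question passes to subpatterns by restricting the candidate. Restriction commutes with substitution, and there are never two mappings whose unknowns must be reconciled.

Second, we remove OPT before unknown values enter the argument. This is known to be possible [8, 5], and we prove it directly, without normal forms. The same step gives monotonicity.

Sections 2 and 3 recall the framework. Section 4 constructs the conditions, Section 5 gives the theorem, and Section 6 applies it to certain answers. Related and future work follow in Sections 7 and 8. The whole proof of the theorem is in Appendices A and B.

## 2. CONSTRAINT LANGUAGES

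Let $\mathcal L$ be a many-sorted first-order language with equality EQ, interpreted in a fixed structure. Its constants form a set $C$. The elements of a set $U$, called *e-literals*, serve as its variables. By *formula* we mean a quantifier-free formula.

Some formulae are designated as *constraints*. They include *true*, *false* and all atomic formulae. They are *weakly closed under negation*: a negated constraint is equivalent to a disjunction of constraints. Thus every formula has a *disjunctive form*, an equivalent disjunction of conjunctions of constraints.

A *valuation* is a sort-preserving map $v:U\to C$. We write $v\models\theta$ if $\theta$ is true under $v$. Ill-sorted atoms are read as *false*.

Constants are identified with their values, so $c\ \mathrm{EQ}\ c'$ holds exactly when $c=c'$. The original proof makes the same identification in its base case [6, Section C.5].

## 3. THE RDF$^i$ FRAMEWORK AND ITS SEMANTICS

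The set $T$ of *terms* is the disjoint union of $I$ (IRIs), $B$ (blank nodes), $L$ (ordinary literals), $C$ and $U$. An *e-triple* is an element of $(I\cup B)\times I\times T$. An *RDF graph* is a set of e-triples without e-literals. Valuations fix all terms outside $U$ and act on triples componentwise.

**Definition 3.1.** A *database* is a pair $D=(G,\phi)$. Here $\phi$ is a formula, and $G$ is a set of pairs $(t,\theta)$ with $t$ an e-triple and $\theta$ a conjunction of constraints. We put
$$v(G)=\{v(t)\mid (t,\theta)\in G,\ v\models\theta\},$$
$$Rep(D)=\{H\text{ an RDF graph}\mid H\supseteq v(G)\text{ for some }v\models\phi\}.$$

The set of all databases is $\mathcal D$. We treat $G$ as finite; the end of Appendix B covers infinite $G$.

For terms $a,b$, let $a\doteq b$ be the constraint $a\ \mathrm{EQ}\ b$ if both lie in $C\cup U$. Otherwise let it be *true* if $a=b$ and *false* if not. Then $v\models a\doteq b$ iff $v(a)=v(b)$. Extend $\doteq$ to triples by conjunction, and define
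$$\mathrm{in}(s,G)=\bigvee_{(t,\theta)\in G}(\theta\wedge t\doteq s).$$
For every $s\in T^3$ we then have
$$v\models \mathrm{in}(s,G)\iff v(s)\in v(G).\tag{1}$$

## 4. EVALUATING SPARQL ON RDF$^i$ DATABASES

The set $V$ of query variables is divided into *normal* and *special* variables. An *e-mapping* $\nu$ is a finite partial function that sends normal variables into $I\cup B\cup L$ and special variables into $C\cup U$. It *binds* the variables in $dom(\nu)$. A *mapping* is an e-mapping with no value in $U$. The composition $v\nu$ is a mapping with the same domain as $\nu$.

Two mappings are *compatible* if they agree on the variables that both bind. For sets of mappings, $\Omega_1\bowtie\Omega_2$ consists of the unions of compatible $\mu_1\in\Omega_1$ and $\mu_2\in\Omega_2$.

A *filter condition* $R$ is a Boolean combination of the atoms $\mathrm{bound}(x)$, $x=y$, $x=c$, and constraints on special variables. Satisfaction $\mu\models R$ is as in [8]: an atom with an unbound variable is false, and the other atoms have their evident meaning.

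The formula $\nu(R)$ is obtained from $R$ as follows. Replace each atom with a variable outside $dom(\nu)$ by *false*, and each remaining $\mathrm{bound}(x)$ by *true*. Then substitute $\nu$ and read $=$ as $\doteq$. Atom by atom, we get
$$v\models\nu(R)\iff v\nu\models R.\tag{2}$$

*Patterns* are built from triple patterns $p\in(I\cup V)\times(I\cup V)\times(I\cup L\cup C\cup V)$. Over an RDF graph $H$ they have the usual semantics [8]:
$$\begin{aligned}
[\![p]\!]_H&=\{\mu\mid dom(\mu)=var(p),\ \mu(p)\in H\},\\
[\![P_1\text{ AND }P_2]\!]_H&=[\![P_1]\!]_H\bowtie[\![P_2]\!]_H,\\
[\![P_1\text{ UNION }P_2]\!]_H&=[\![P_1]\!]_H\cup[\![P_2]\!]_H,\\
[\![P_1\text{ FILTER }R]\!]_H&=\{\mu\in[\![P_1]\!]_H\mid\mu\models R\}.
\end{aligned}$$
The set $[\![P_1\text{ OPT }P_2]\!]_H$ consists of $[\![P_1]\!]_H\bowtie[\![P_2]\!]_H$ together with the members of $[\![P_1]\!]_H$ that are compatible with no member of $[\![P_2]\!]_H$. Every member of $[\![P]\!]_H$ binds only variables of $P$, and takes only values that occur in $H$.

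A *query* is a CONSTRUCT query $q=(E,P)$, where $P$ is a pattern and the *template* $E$ is a finite set of triples over $I\cup L\cup C\cup V$. In particular, $E$ has no blank nodes. Let $\nu(E)$ be the set of e-triples obtained by substituting $\nu$ in $E$, discarding results that are not e-triples. The answer to $q$ is
$$q(H)=\bigcup_{\mu\in[\![P]\!]_H}\mu(E).$$

The grammar of [6] also tolerates e-literals in triple patterns and templates. These never match or produce an RDF triple, so omitting them loses nothing.

We can now write down the condition under which a candidate $\nu$ is an answer.

**Definition 4.1.** Fix $G$. For an OPT-free pattern $P$ and an e-mapping $\nu$, define the formula $\chi(P,\nu)$ by
$$\begin{aligned}
\chi(p,\nu)&=\mathrm{in}(\nu(p),G)\text{ if }dom(\nu)=var(p),\text{ and }\mathit{false}\text{ otherwise},\\
\chi(P_1\text{ AND }P_2,\nu)&=\bigvee_{X\cup Y=dom(\nu)}\big(\chi(P_1,\nu|_X)\wedge\chi(P_2,\nu|_Y)\big),\\
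\chi(P_1\text{ UNION }P_2,\nu)&=\chi(P_1,\nu)\vee\chi(P_2,\nu),\\
\chi(P_1\text{ FILTER }R,\nu)&=\chi(P_1,\nu)\wedge\nu(R).
\end{aligned}$$

**Lemma 4.2.** *For every OPT-free pattern $P$, e-mapping $\nu$ and valuation $v$,*
$$v\models\chi(P,\nu)\iff v\nu\in[\![P]\!]_{v(G)}.$$

## 5. REPRESENTATION SYSTEMS FOR RDF$^i$

Queries act on sets of graphs elementwise. The *certain answer* to $r$ over a set $\mathcal G$ of RDF graphs is $\bigcap r(\mathcal G)$. An empty intersection is taken to be the set of all RDF triples.

**Definition 5.1** ([6, Definition 6.3]). For a class $\mathcal Q$ of queries, $\langle\mathcal D,Rep,\mathcal Q\rangle$ is a *representation system* if for all $D\in\mathcal D$ and $q\in\mathcal Q$ there is $D'\in\mathcal D$ such that
$$\bigcap r(Rep(D'))=\bigcap r(q(Rep(D)))\quad\text{for all }r\in\mathcal Q.$$

**Definition 5.2** ([8]). A UNION-free pattern is *well-designed* if every occurrence of a subpattern $Q$ satisfies the following.

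- (W1) If $Q$ is $Q_1\text{ FILTER }R$, then $var(R)\subseteq var(Q_1)$.
- (W2) If $Q$ is $Q_1\text{ OPT }Q_2$, then each variable that occurs both in $Q_2$ and outside $Q$ occurs in $Q_1$.

Following [6], we write $\mathcal Q^{C'}_{AUF}$ for the queries with OPT-free patterns and $\mathcal Q^{C'}_{WD}$ for those with well-designed patterns.

Let $P^+$ be the OPT-free pattern obtained from $P$ by the rule
$$(P_1\text{ OPT }P_2)^+=P_1^+\text{ UNION }(P_1^+\text{ AND }P_2^+),$$
where $^+$ fixes triple patterns and commutes with the other operators.

**Lemma 5.3.** *Let $P$ be well-designed and $H$ an RDF graph. Then $[\![P]\!]_H\subseteq[\![P^+]\!]_H$, and each member of $[\![P^+]\!]_H$ extends to a member of $[\![P]\!]_H$. Hence the queries $(E,P)$ and $(E,P^+)$ have the same answer over $H$.*

The answer database lists what each candidate produces, under the condition that the candidate is correct.

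**Definition 5.4.** Let $D=(G,\phi)$ and $q=(E,P)$. Let $N$ be the finite set of e-mappings that bind only variables of $P$ and whose values occur in the e-triples of $G$. Fix a disjunctive form of each $\chi(P^+,\nu)$. Put $D_q=(G_q,\phi)$, where
$$G_q=\{(t,\theta)\mid \nu\in N,\ t\in\nu(E),\ \theta\text{ is a disjunct of }\chi(P^+,\nu)\}.$$

**Example 5.5.** Let $G$ contain (storm, startsAt, $u$) and (outage, reportedAt, 5), both with condition *true*, where $u$ is an e-literal. Consider the pattern

(?X, startsAt, ?S) OPT (?Y, reportedAt, ?S)

with template {(?X, type, Event), (?X, coincidesWith, ?Y)}. The candidate {?X → storm, ?S → $u$} has a condition equivalent to *true*. Its extension by ?Y → outage has a condition equivalent to $u$ EQ 5. Up to redundant pairs, $G_q$ consists of

((storm, type, Event), *true*) and ((storm, coincidesWith, outage), $u$ EQ 5).

Call a map $r$ on RDF graphs *monotone* if $H\subseteq H'$ implies $r(H)\subseteq r(H')$.

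**Theorem 5.6.** *For every constraint language as in Section 2, $\langle\mathcal D,Rep,\mathcal Q^{C'}_{AUF}\rangle$ and $\langle\mathcal D,Rep,\mathcal Q^{C'}_{WD}\rangle$ are representation systems. More precisely, let $D=(G,\phi)$ and let $q$ belong to either class. Then:*

1. *$q$ is monotone;*
2. *$v(G_q)=q(v(G))$ for every valuation $v$;*
3. *$\bigcap r(Rep(D_q))=\bigcap r(q(Rep(D)))$ for every monotone map $r$.*

## 6. CERTAIN ANSWER COMPUTATION

The construction is explicit, so it also yields the reduction of certainty to constraint entailment given in [6, Section 7].

**Corollary 6.1.** *Let $D$ be finite and $q$ be as in Theorem 5.6. An RDF triple $t$ belongs to $\bigcap q(Rep(D))$ iff every valuation satisfying $\phi$ satisfies $\mathrm{in}(t,G_q)$. If negated atoms can be rewritten as disjunctions of constraints in polynomial time, then for fixed $q$ the database $D_q$ is computable in polynomial time.*

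## 7. RELATED WORK

The framework and the theorem are due to Nikolaou and Koubarakis [6]. The journal version [7] treats the same two fragments; our numbering and comparisons refer to [6]. Conditional tuples, and the plan of commuting a query with valuations and then applying monotonicity, come from [4]. Annotating answers with Boolean conditions is also standard for probabilistic databases [3].

The content of Lemma 5.3 is known. [8] describes the answers to a well-designed pattern as maximal partial solutions, using an OPT normal form. [5] shows that OPT can be eliminated from well-designed CONSTRUCT queries with blank-free templates. Invariants like (b) in our proof appear in [8, 9]. The recursion in Definition 4.1 adapts the familiar translation of patterns into first-order logic with one formula for each set of bound variables (see [2]).

Our contribution is the short route from these ideas to the theorem. Combining [5] with the OPT-free half of [6] would also give a proof, but it would import the elimination result and still need the conditional join and its verification. Here the elimination is proved in full, and the join is handled by the identity $(v\nu)|_X=v(\nu|_X)$.

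Definition 5.1 asks only that a suitable database exist. Appendix D, which the theorem does not need, shows that the particular database computed in [6] is equivalent to ours.

## 8. FUTURE WORK

Two questions lie outside this argument. One is how to treat blank nodes in templates, where answers should presumably be compared by homomorphisms. The other is how to enumerate only the useful candidates in $N$.

# APPENDIX

## A. PROOFS FOR SECTION 4

### A.1 Proof of Lemma 4.2

We use induction on $P$, for all $\nu$ at once. Put $\mu=v\nu$, so that $dom(\mu)=dom(\nu)$.

The case of a triple pattern is (1), because $v(\nu(p))=\mu(p)$. The case of UNION is immediate, and that of FILTER follows from (2).

For AND, note that $\mu\in\Omega_1\bowtie\Omega_2$ iff $\mu|_X\in\Omega_1$ and $\mu|_Y\in\Omega_2$ for some $X,Y$ with $X\cup Y=dom(\mu)$. Since $\mu|_X=v(\nu|_X)$ and $\mu|_Y=v(\nu|_Y)$, the induction hypothesis applies. ∎

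## B. PROOFS FOR SECTION 5

### B.1 Proof of Lemma 5.3

We omit the subscript $H$. All we use about $Q=Q_1\text{ OPT }Q_2$ is the following consequence of its definition:

$(*)$ $\ [\![Q_1]\!]\bowtie[\![Q_2]\!]\subseteq[\![Q]\!]\subseteq[\![Q_1]\!]\cup([\![Q_1]\!]\bowtie[\![Q_2]\!])$, and every member of $[\![Q_1]\!]$ has an extension in $[\![Q]\!]$.

Join, union and filtering preserve inclusions, so the second inclusion in $(*)$ gives $[\![P]\!]\subseteq[\![P^+]\!]$.

For an occurrence of a subpattern $Q$ in $P$, call a variable *shared by $Q$* if it occurs both inside and outside $Q$. We show by induction on $Q$ that every $\mu\in[\![Q^+]\!]$

- (a) has an extension in $[\![Q]\!]$, and
- (b) binds all variables shared by $Q$.

Both claims are clear for a triple pattern.

*Case $Q=Q_1\text{ AND }Q_2$.* Write $\mu=\mu_1\cup\mu_2$ with $\mu_i\in[\![Q_i^+]\!]$. A variable shared by $Q$ is shared by $Q_1$ or $Q_2$, which gives (b). Extend each $\mu_i$ to $\mu_i'\in[\![Q_i]\!]$. A variable bound by both extensions occurs in both $Q_i$, so it is shared by both. It is therefore already bound by $\mu_1$ and $\mu_2$, which agree on it. Thus $\mu_1'\cup\mu_2'$ belongs to $[\![Q]\!]$ and extends $\mu$.

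*Case $Q=Q_1\text{ FILTER }R$.* By (W1), the variables of $R$ and the variables shared by $Q$ are all shared by $Q_1$. As $\mu\in[\![Q_1^+]\!]$, it binds them, which gives (b). Extend $\mu$ to a member of $[\![Q_1]\!]$. This extension agrees with $\mu$ on $var(R)$, so it also satisfies $R$.

*Case $Q=Q_1\text{ OPT }Q_2$.* By (W2), a variable shared by $Q$ is shared by $Q_1$. As $\mu$ extends a member of $[\![Q_1^+]\!]$, we get (b). If $\mu\in[\![Q_1^+]\!]$, it has an extension in $[\![Q_1]\!]$. Otherwise $\mu\in[\![Q_1^+]\!]\bowtie[\![Q_2^+]\!]$, and the argument for AND gives an extension in $[\![Q_1]\!]\bowtie[\![Q_2]\!]$. In both cases $(*)$ gives (a).

Taking $Q=P$ proves the extension claim. The two queries have the same answer because $\mu\subseteq\mu'$ implies $\mu(E)\subseteq\mu'(E)$. ∎

### B.2 Proof of Theorem 5.6

Let $q=(E,P)$. It has the same answers as $(E,P^+)$, either because $P=P^+$ or by Lemma 5.3.

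*Item 1.* The matches of a triple pattern grow with $H$, and join, union and filtering preserve inclusions. So $[\![P^+]\!]_H$ grows with $H$, and hence so does $q(H)$.

*Item 2.* Every term in $v(G)$ is the image of a term in an e-triple of $G$. Choosing one such preimage for each bound variable, we can write any $\mu\in[\![P^+]\!]_{v(G)}$ as $v\nu$ with $\nu\in N$. Lemma 4.2 therefore gives
$$[\![P^+]\!]_{v(G)}=\{v\nu\mid\nu\in N,\ v\models\chi(P^+,\nu)\}.$$
Also $v(\nu(E))=(v\nu)(E)$, since replacing e-literals by constants does not affect whether a triple is an e-triple. Hence
$$v(G_q)=\bigcup_{\nu\in N,\ v\models\chi(P^+,\nu)}(v\nu)(E)=\bigcup_{\mu\in[\![P^+]\!]_{v(G)}}\mu(E)=q(v(G)).$$

*Item 3.* For any database $(K,\phi)$, the graphs $v(K)$ with $v\models\phi$ belong to $Rep(K,\phi)$, and every member of $Rep(K,\phi)$ contains one of them. To intersect the values of a monotone map over $Rep(K,\phi)$, it is therefore enough to use these graphs. Apply this to $r$ over $D_q$ and to the monotone map $r\circ q$ over $D$:
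$$\bigcap r(Rep(D_q))=\bigcap_{v\models\phi}r(v(G_q))=\bigcap_{v\models\phi}r(q(v(G)))=\bigcap r(q(Rep(D))).$$

By item 1, this holds for every $r$ in either class. So $D'=D_q$ satisfies Definition 5.1. ∎

If $G$ is infinite, so may be $N$ and the disjunctions $\mathrm{in}(s,G)$. All conjunctions remain finite. Distributing them still gives disjuncts that are finite conjunctions of constraints, and the proof is unchanged.

## C. PROOFS FOR SECTION 6

### C.1 Proof of Corollary 6.1

Take $r$ to be the identity in the last display. The certain answer is then $\bigcap_{v\models\phi}v(G_q)$, and (1) gives the criterion.

For the time bound, $|N|\le(3|G|+1)^{|var(P)|}$. For fixed $q$, each $\chi(P^+,\nu)$ combines a bounded number of formulae $\mathrm{in}(s,G)$ and filter instances using $\wedge$ and $\vee$. Each of these has a disjunctive form computable in polynomial time. A bounded number of distributions preserves this property. ∎

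## D. ADDITIONAL PROPOSITIONS

The algebra of [6, Section 5] evaluates a pattern $Q$ to a set $[\![Q]\!]_D$ of pairs $(\nu,\theta)$. Its answer to $q=(E,P)$ is $(G',\phi)$, where
$$G'=\{(t,\theta)\mid(\nu,\theta)\in[\![P]\!]_D,\ t\in\nu(E)\}.$$
Write $\nu_1\doteq\nu_2$ for the conjunction of $\nu_1(x)\doteq\nu_2(x)$ over the variables bound by both. Up to equivalent conditions and pairs with condition *false*, the rules of the algebra are as follows.

- A triple pattern $p$ gives $(\nu,\theta\wedge t\doteq\nu(p))$ whenever $(t,\theta)\in G$ and the e-mapping $\nu$, with domain $var(p)$, reads its values from the corresponding positions of $t$.
- UNION takes the union, and FILTER $R$ adds the conjunct $\nu(R)$.
- AND combines $(\nu_1,\theta_1)$ and $(\nu_2,\theta_2)$ into $(\nu,\theta_1\wedge\theta_2\wedge\nu_1\doteq\nu_2)$. Here $\nu$ is defined on the union of the two domains and takes each value from $\nu_1$ or $\nu_2$.
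- OPT gives the pairs of AND and keeps certain left pairs unchanged. For each left pair $(\nu_1,\theta_1)$ it also gives $(\nu_1,\theta_1\wedge\bigwedge\neg(\theta_2\wedge\nu_1\doteq\nu_2))$, with the conjunction over all right pairs $(\nu_2,\theta_2)$.

**Proposition D.1.** *For finite $D$ and $q$ as in Theorem 5.6, $v(G')=v(G_q)$ for every valuation $v$. Hence $Rep(G',\phi)=Rep(D_q)$.*

*Proof.* Put $A(Q)=\{v\nu\mid(\nu,\theta)\in[\![Q]\!]_D,\ v\models\theta\}$. We have $v\models\nu_1\doteq\nu_2$ iff $v\nu_1$ and $v\nu_2$ are compatible, and in that case the rule for AND gives $v\nu=v\nu_1\cup v\nu_2$. Together with (1) and (2), this shows that $A$ obeys the clauses defining $[\![\cdot]\!]_{v(G)}$ for triple patterns, AND, UNION and FILTER. This settles the OPT-free case.

For OPT, $A$ satisfies $(*)$. Indeed, the pairs outside the join contribute only members of $A(Q_1)$, and they contribute every member that has no compatible partner in $A(Q_2)$. So the proof in B.1 applies with $A(Q)$ in place of $[\![Q]\!]$ and with $H=v(G)$.

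In both cases,
$$v(G')=\bigcup_{\mu\in A(P)}\mu(E)=\bigcup_{\mu\in[\![P^+]\!]_{v(G)}}\mu(E)=v(G_q).\qquad∎$$
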